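# EF1 Allocations for Single-Peaked Valuations over Items of Unequal Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent may welcome some amount of work and resent any more of it. Bhaskar, Kumar, Pandit and Rakshitha model this by separable single-peaked valuations, and study allocations that are envy-free up to one item (EF1). In their model items of the same type are interchangeable, so an instance with one type is solved by dealing the items out evenly. We ask what happens when items have different sizes, and each agent has a single-peaked preference over the total size of her bundle. An even deal can then violate EF1 for two agents and two items.

We prove that EF1 allocations exist for any number of agents, with arbitrary individual peaks, whenever the agents agree on the ranking of the items by size. They need not agree on the sizes themselves. Given the ranking, our algorithm asks each of the $n$ agents fewer than $4n$ value queries, regardless of the number of items. If the sizes are also common, a second algorithm finds an EF1 allocation that has the form of Sprumont's uniform rule up to the size of the largest item. This error is optimal, and EF1 is incompatible with Pareto optimality. We also prove existence for valuations that are additive over several types of sized items, provided that the agents share each peak and agree on when it pays to overshoot it. Finally, with only two distinct sizes, EF1 allocations exist without single-peakedness.

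## 1 Introduction

When indivisible items are divided among agents, some envy is usually unavoidable. The standard response is to ask for *envy-freeness up to one item* (EF1): any envy between two agents should vanish once a single item is removed from one of their bundles [9, 15]. EF1 allocations exist for monotone valuations [15] and for additive valuations of mixed sign [1]. More generally, they exist for doubly monotone valuations, in which each agent regards every item as always a good or always a chore [6].

Many preferences are not of this kind. A lecturer may want some teaching but not too much, so the same course is a good in a light term and a chore in a heavy one. Bhaskar, Kumar, Pandit and Rakshitha [5] introduced *separable single-peaked* (SSP) valuations to capture this. Items come in types. An agent's value for a type rises and then falls with the *number* of items of that type, and values add across types. They prove that EF1 allocations exist for three agents, and for any number of agents who share the peak of each type.

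Courses, however, are of different lengths, and what the lecturer cares about is her total number of hours. This suggests the following question.

> *Suppose items have sizes, and each agent has a single-peaked preference over the total size of her bundle. Does an EF1 allocation exist?*

For a divisible resource this is the classical division problem of Sprumont [18], and an equal split is envy-free. For items of equal size, an even deal is EF1 whatever the preferences are. Neither argument survives unequal sizes. Take two agents who would each enjoy a short task, while a slightly longer task is too much for either of them. Giving one task to each agent is not EF1, and the only EF1 allocations give both tasks to the same agent. The shape of the preferences now matters as well: with sizes $1,2,4,\dots$, arbitrary preferences over total size encode arbitrary valuations.

We answer the question positively, in two forms.

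*Firstly*, EF1 allocations exist for any number of agents who agree on the *ranking* of the items by size (Theorem 1). Each agent may have her own sizes and her own peak. The theorem holds for a wider, purely ordinal class that we call *ranked single-peaked* valuations. These need not be doubly monotone, separable, or of one sign. The algorithm deals out the items from smallest to largest, and uses the cycle lemma to choose when to stop dealing. The few items that remain are placed individually.

*Secondly*, when the agents agree on the sizes, EF1 can be combined with approximate efficiency (Theorem 7). Sprumont's uniform rule gives an agent with peak $\theta_i$ the amount $\min\{\theta_i,\lambda\}$ when the resource is scarce, and $\max\{\theta_i,\lambda\}$ when it is abundant, for a common level $\lambda$. We compute an EF1 allocation of one of these two forms, up to the size of the largest item.

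Three further results complete the picture.

- We extend the common-peak theorem of [5] to several types of sized items. Here we assume that the agents also agree on whether an item that overshoots the peak is worth taking (Theorem 11).
- With two distinct sizes, no assumption on the preferences is needed. In fact, arbitrary non-separable valuations over two item types admit EF1 allocations (Theorem 12).
- EF1 is incompatible with Pareto optimality in our model, and the error terms in Theorems 1 and 7 cannot be reduced (Theorem 13).

## 2 Related Work

The closest work is [5]. Its single-peaked functions depend on counts, so none of its SSP results allows unequal items within a type. Theorem 11 contains its common-peak theorem. Our results are incomparable with its three-agent theorem.

Beyond doubly monotone valuations, EF1 allocations are known for two agents with arbitrary valuations [4], for Boolean valuations [4, 5, 17], and for identical trilean valuations [5]. The results of Hosseini et al. [14] on equitability give EF1 for identical valuations that are nonnegative or nonpositive. They also give EF1 for identical subadditive valuations with a nonnegative grand bundle.

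More is known if one item may be removed from *each* of the two bundles. This weaker guarantee is attainable for nonnegative or nonpositive valuations [7]. For arbitrary valuations it is attainable, even with balanced bundles, if the agents are identical or their number is a prime power; see Cookson et al. [10] and the references there. Our results remove a single item, and allow any number of non-identical agents.

The uniform rule has been adapted to indivisible but identical units, for example by Herrero and Martínez [13]. Items with sizes appear in fair division under budget constraints [3], where the budget is a hard limit and items may be left unallocated. We allocate every item, even if this takes agents past their peaks. For two item types, the results we know of assume additive valuations [2, 12].

We use several existing tools. Envy-cycle elimination is due to Lipton et al. [15]. Allocating goods first, and then chores by top-trading cycles, is the method of Bhaskar, Sricharan and Vaish [6], and is also used in [5]. Picking in a topological order of the envy graph, one category at a time, is due to Biswas and Barman [8]. Lemma 3 is a form of the cycle lemma of Dvoretzky and Motzkin [11], familiar from Pollak's argument for parking functions [16].

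## 3 Preliminaries

**Problem instance.** There is a set $N$ of $n\ge 2$ agents and a set $M=\{x_1,\dots,x_m\}$ of $m\ge1$ items. Agent $i$ has a valuation $v_i:2^M\to\mathbb R$, accessed by value queries. An *allocation* $A=(A_1,\dots,A_n)$ partitions all of $M$ into possibly empty bundles. We write $S+x$ and $S-x$ for adding and removing an item.

**Envy-freeness up to one item.** A *trim* of a set $S$ is either $S$ itself or $S-x$ for some $x\in S$. Agent $i$ is *EF1 towards* a bundle $B$ if

- some trim of $B$ has value at most $v_i(A_i)$, or
- some trim of $A_i$ has value at least $v_i(B)$,

where values are measured by $v_i$. An allocation is EF1 if every agent is EF1 towards every other agent's bundle. This is the definition used in [5].

**Sized single-peaked valuations.** A function $f:[0,\infty)\to\mathbb R$ is *single-peaked* with *peak* $\theta\geq 0$ if it is nondecreasing on $[0,\theta]$ and nonincreasing on $[\theta,\infty)$. Suppose each item $x$ has a size $w(x)>0$, and put $w(S)=\sum_{x\in S}w(x)$ and $\Delta=\max_x w(x)$. Valuations are *sized single-peaked* if $v_i(S)=f_i(w(S))$, where $f_i$ is single-peaked with peak $\theta_i$.

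**Ranked single-peaked valuations.** Rank the items $x_1,\dots,x_m$ from smallest to largest. Write $S\preceq S'$ if there is an injection from $S$ to $S'$ that maps each item to one of at least the same rank. This relation is a partial order that extends inclusion. If $S\preceq S'$, and $x\notin S$ is ranked no higher than $y\notin S'$, then $S+x\preceq S'+y$.

Valuations are *ranked single-peaked* if, for one ranking common to all agents,

$$
v_i(S')\ \ge\ \min\{v_i(S),\,v_i(S'')\}\qquad\text{whenever } S\preceq S'\preceq S''. \tag{1}
$$

For example, let $f_i$ be single-peaked, and let agent $i$ have her own additive sizes with $0\le w_i(x_1)\le\dots\le w_i(x_m)$. Then $w_i$ is monotone in $\preceq$, so $v_i=f_i\circ w_i$ satisfies (1). In particular, sized single-peaked valuations are ranked single-peaked. One may also replace $w_i$ by any nonnegative measure that is monotone in $\preceq$, such as the total size of the three largest items.

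**Trading along a cycle.** Suppose every agent in a nonempty set $U$ points to a bundle held by a member of $U$, possibly her own. The pointers contain a cycle, possibly a loop. To *trade along* the cycle is to give each agent on it the bundle she points to.

## 4 EF1 Allocations for Ranked Single-Peaked Valuations

This section proves the following theorem.

**Theorem 1.** *For any number $n$ of agents with ranked single-peaked valuations, there is an EF1 allocation in which the cardinalities of any two bundles differ by at most two. Given the ranking, it can be found in polynomial time with fewer than $4n$ value queries per agent.*

We may assume that $m\ge n$. Otherwise, add $n-m$ dummy items that are ranked below all real items and ignored by the valuations. This preserves (1), and deleting the dummies at the end preserves EF1. When $m=n$ our bundles have at most two items each, so the cardinality bound is preserved too.

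Suppose the items are dealt in increasing order to $n$ piles in rotation. An agent who is well below her peak is EF1 with any pile, as in a division of goods. So is an agent who is well above her peak, as in a division of chores. The difficulty lies with agents whose peaks the piles are just crossing. Such an agent is safe with a pile whose last item helped her, but she may be unsafe with any other. Our main observation is that at one of any $n$ consecutive moments, all such agents can be given safe piles simultaneously. We stop dealing at such a moment near the end, and then place the remaining items.

### 4.1 Dealing the Items

Put $S_j=\emptyset$ for $j\le 0$, and

$$
S_j=S_{j-n}+x_{\min\{j,m\}}\qquad\text{for }1\le j\le m+n-1 .
$$

For $1\le j\le m$, this is the pile that has just received $x_j$. For $j>m$, it is the pile $S_{j-n}$ with the largest item added. The following facts are immediate, the first by induction.

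- $S_j\preceq S_{j+1}$.
- $S_{j-n}$ is a trim of $S_j$.
- For $1\le T\le m$, the sets $S_{T-n+1},\dots,S_T$ partition $\{x_1,\dots,x_T\}$, and their cardinalities differ by at most one.

We only use indices in $I=\{m-3n+2,\dots,m+n-1\}$. Let $g_i(j)=v_i(S_j)$, and let $p_i$ be the *largest* maximiser of $g_i$ on $I$. By (1), $g_i$ is nondecreasing on $I$ up to $p_i$, and nonincreasing from $p_i$ on.

Let $J=\{m-2n+2,\dots,m+n-1\}$. An index $j\in J$ is *rising* for agent $i$ if $j\le p_i$ or $g_i(j)>g_i(j-n)$. Otherwise it is *falling*.

**Lemma 2.** *Fix an agent $i$.*

1. *Her rising indices form an initial segment of $J$.*
2. *If $j$ is rising and $S_{j-n}\preceq S\preceq S_j$, then $v_i(S)\ge g_i(j')$ for every $j'\in I$ with $j'\le j-n$.*
3. *If $j$ is falling and $S_j\preceq S$, then $v_i(S)\le g_i(j')$ whenever $j-n\le j'\le j$.*

*Proof.* We drop the subscript $i$. If $j$ is rising, then $j-n<p$ and $g(j)\ge g(j-n)$.

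For part 1, let $j$ be rising and let $j'\in J$ satisfy $p<j'<j$. Then $g(j')\ge g(j)>g(j-n)\ge g(j'-n)$, so $j'$ is rising. Indices $j'\le p$ are rising by definition.

For part 2, (1) gives $v(S)\ge g(j-n)$. Since $j'\le j-n<p$, we also have $g(j-n)\ge g(j')$.

For part 3, we have $j>p$, and so $g(j)<g(p)$ by the choice of $p$. Applying (1) to $S_p\preceq S_j\preceq S$ gives $v(S)\le g(j)$. Also $g(j')\ge\min\{g(j-n),g(j)\}=g(j)$. ∎

Let $e_i$ be the last rising index of agent $i$, with $e_i=m-2n+1$ if she has none. The next lemma chooses the moment $T$ at which to stop dealing.

**Lemma 3.** *There is $T\in\{m-n+1,\dots,m\}$ with the following property. Let $Y=\{T-n+1,\dots,T\}$, and let $\rho_i$ be the element of $Y$ congruent to $e_i$ modulo $n$. Then the agents can be given distinct positions $a_i\in Y$ with $a_i\le\rho_i$.*

*Proof.* Define $H$ on the integers by $H(0)=0$ and

$$
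H(t)-H(t-1)=|\{i: e_i\equiv t \pmod n\}|-1 .
$$

Any $n$ consecutive increments sum to zero, so $H$ has period $n$. Choose $T$ in the stated range to maximise $H$. For $0\le u\le n$,

$$
|\{i:\rho_i\le T-n+u\}|=u+H(T-n+u)-H(T-n)\le u .
$$

Sort the agents by $\rho_i$. By this bound, the $u$th agent has $\rho_i\ge T-n+u$. Give her position $T-n+u$. ∎

With $T$ and the positions fixed, the agents fall into three classes.

1. *Hungry:* $e_i>T$. Then $e_i\ge\rho_i+n\ge a_i+n$, so $a_i+n$ is rising.
2. *Content:* $T-n<e_i\le T$. Then $a_i\le\rho_i=e_i$, so $a_i$ is rising.
3. *Full:* $e_i\le T-n$. Then $T-n+1$ is falling.

For every agent who is not hungry, $T+1$ is falling.

### 4.2 Placing the Last Items

**Algorithm 1 (RankedEF1).**

1. Query $g_i(j)$ for all $i\in N$ and $j\in I$. Choose $T$ and the positions by Lemma 3, and set $A_i=S_{a_i}$.
2. Go through the hungry agents in increasing order of position. Give each the smallest unallocated item, as long as one remains.
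3. Let $U$ be the set of agents who are not hungry. While an item remains:
   - each agent in $U$ points to a favourite among the bundles held by $U$;
   - trade along a cycle;
   - give the smallest unallocated item to one agent on the cycle, and delete her from $U$.

Fewer than $n$ items remain after Step 1, so $U$ is nonempty whenever it is needed. Each final bundle is either *plain*, equal to $S_b$ for some $b\in Y$, or *loaded*, equal to $S_b+x_l$ for some $b\in Y$ and $l>T$. Since $S_{T+1}=S_{T-n+1}+x_{T+1}$ when $T<m$,

$$
S_{T+1}\preceq B\qquad\text{for every loaded bundle }B. \tag{2}
$$

**Claim 4.** *Every hungry agent is EF1 towards every other bundle.*

*Proof.* Let $i$ be the $u$th hungry agent in Step 2, and let $a=a_i$. Then $a\ge T-n+u$. If she receives an item, it is $x_{T+u}$, and $T+u\le\min\{a+n,m\}$. Whether or not she does, $S_a\preceq A_i\preceq S_{a+n}$. As $a+n$ is rising, Lemma 2(2) gives

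$$
v_i(A_i)\ge g_i(j')\qquad\text{for all }j'\in I\text{ with } j'\le a .
$$

Consider another bundle $B$, built on $S_b$.

- If $b<a$, then $S_b$ is a trim of $B$ with value at most $v_i(A_i)$.
- If $b>a$ and $B$ is plain, then $S_{b-n}$ is such a trim, because $b-n<a$.
- If $b>a$ and $B$ is loaded, then $B$ was loaded after $i$'s turn in Step 2. So $A_i$ is loaded too, with an item of lower rank. Using (2), $S_b\preceq S_{T+1}\preceq A_i\preceq B$. By (1), one of the trims $S_b$ and $B$ has value at most $v_i(A_i)$. ∎

**Claim 5.** *Every content or full agent is EF1 towards every other bundle.*

*Proof.* Let $i$ be such an agent. Since $T+1$ is falling, (2) and Lemma 2(3) give

$$
v_i(B)\le g_i(b)\qquad\text{for every loaded }B\text{ and every }b\in Y. \tag{3}
$$

Suppose first that $A_i$ is loaded, say $A_i=S_c+x$. When she received $x$, all hungry agents had been loaded, so the plain bundles were exactly those held by $U$. The set $S_c$ was her favourite among them. Together with (3), this shows that the trim $S_c$ of $A_i$ is worth at least as much to her as any final bundle.

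Now suppose that $A_i=S_c$ is plain. By (3), she envies no loaded bundle. Consider a plain bundle $S_b$.

*If $i$ is content*, let $a=a_i$. Trades never lower her value, so $g_i(c)\ge g_i(a)$. If $b\le a$, then $g_i(b-n)\le g_i(a)$ by Lemma 2(2), since $a$ is rising. If $b>a$, then $b-n<a<b$, and (1) gives $\min\{g_i(b-n),g_i(b)\}\le g_i(a)$. In both cases a trim of $S_b$ has value at most $v_i(A_i)$.

*If $i$ is full*, apply Lemma 2(3) with $j=T-n+1$ and $j'=c-n$. It gives $g_i(b)\le g_i(c-n)$, and $S_{c-n}$ is a trim of $A_i$. ∎

*Proof of Theorem 1.* The output is EF1 by Claims 4 and 5. The cardinalities differ by at most one after Step 1, and each bundle gains at most one further item. The algorithm uses only the $|I|=4n-2$ values queried from each agent, and every step takes polynomial time. ∎

The proof looks only at the last few rounds of the deal. For common sizes, single-peakedness is therefore needed only near the average.

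**Corollary 6.** *Let $v_i=f_i\circ w$ for common sizes $w$, and let $\bar w=w(M)/n$. If each $f_i$ is single-peaked on $[\bar w-3\Delta,\ \bar w+2\Delta]\cap[0,\infty)$, and arbitrary elsewhere, then an EF1 allocation exists.*

*Proof.* Extend each $f_i$ from this interval by constants, and run Algorithm 1, giving any dummy items size zero. Every bundle and trim used in Claims 4 and 5 lies between $S_{m-3n+2}$ and $S_{m+n-1}$ in the order $\preceq$. Since $w(S_{m-n})\le\bar w\le w(S_m)$, we have

$$
w(S_{m-3n+2})\ge w(S_m)-3\Delta\ge\bar w-3\Delta,
$$

$$
w(S_{m+n-1})\le w(S_m)+\Delta\le w(S_{m-n})+2\Delta\le \bar w+2\Delta .
$$

So all these sets have their original values. ∎

**An example.** Take five items of sizes $1,\dots,5$, named by their sizes. There are three identical agents, with $f(s)=s$ for $s\le3$ and $f(s)=-s$ otherwise. A complete deal gives $\{3\},\{1,4\},\{2,5\}$. This is not EF1, because the holder of $\{1,4\}$ cannot remove her envy of $\{3\}$. Algorithm 1 stops at $T=3$ and returns $\{1\},\{2,5\},\{3,4\}$, which is EF1.

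## 5 Sized Single-Peaked Valuations and the Uniform Rule

Algorithm 1 gives everyone about the same amount, even when one agent wants much more and another much less. With common sizes we can avoid this waste.

**Theorem 7.** *For any number of agents with sized single-peaked valuations, there are an EF1 allocation $A$ and a number $\lambda\ge0$ such that either*

$$
|w(A_i)-\min\{\theta_i,\lambda\}|\le\Delta\ \text{ for all } i,\qquad\text{or}\qquad |w(A_i)-\max\{\theta_i,\lambda\}|\le\Delta\ \text{ for all } i .
$$

*Given the sizes and peaks, they can be found in polynomial time.*

In particular, if one agent is more than $\Delta$ above her peak, then no agent is more than $\Delta$ below hers. The level $\lambda$ is determined by the algorithm, and need not equal the level of the divisible problem.

The algorithm has two phases. The first hands out items for as long as somebody wants them, and the second imposes the rest.

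### 5.1 Handing Out Wanted Items

An agent $i$ whose bundle has size $s$ *accepts* an item $x$ if $s+w(x)\le\theta_i$ or $f_i(s+w(x))>f_i(s)$. Otherwise she *declines* it. If she accepts, then $s<\theta_i$, and taking the item does not lower her value. If she declines $x$, she also declines every item that is at least as large.

**Procedure Fill.** Start with empty bundles, and take the items in nondecreasing order of size. Give each item to an accepting agent whose bundle has the least size among the accepting agents. Stop if every agent declines, or if no items remain.

Let $P=(P_1,\dots,P_n)$ be the resulting bundles and $R$ the set of remaining items, and put $\tau_i=v_i(P_i)$. The reason for the increasing order is that, once an agent declines, the sizes she would envy lie in an interval no longer than any later item.

**Lemma 8.** *Suppose agent $i$ declines $x$ during Fill, while her bundle has size $s$. Then there is an interval of length $w(x)$ that contains $s$ and $\theta_i$, and at whose endpoints $f_i$ is at most $f_i(s)$. Consequently, every set containing an item of size at least $w(x)$ has a trim of value at most $f_i(s)$.*

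*Proof.* If $s\le\theta_i$, take $[s,s+w(x)]$.

If $s>\theta_i$, let $x'$ be the last item she received, and put $\alpha=s-w(x')$. She accepted $x'$, so $\alpha<\theta_i$ and $f_i(\alpha)<f_i(s)$. Since $w(x')\le w(x)$, we have $\alpha+w(x)\ge s>\theta_i$. Take $[\alpha,\alpha+w(x)]$.

By single-peakedness, $f_i\le f_i(s)$ everywhere outside the interior of the interval. If $y\in B$ and $w(y)\ge w(x)$, then $w(B)$ and $w(B-y)$ cannot both lie in that interior. ∎

**Lemma 9.** *For all agents $i,k$ and every $X\subseteq R$, the set $P_k\cup X$ has a trim whose value to $i$ is at most $\tau_i$.*

*Proof.* If $X\ne\emptyset$, apply Lemma 8 to the smallest item of $R$, which $i$ declined. If $X=P_k=\emptyset$, then $v_i(\emptyset)\le\tau_i$, since values never fall during Fill.

Otherwise $X=\emptyset$ and $P_k\neq\emptyset$. Let $x$ be the last item added to $P_k$, and let $s$ be the size of $i$'s bundle just before that step. Then $f_i(s)\le\tau_i$. If $i$ declined $x$, apply Lemma 8. If she accepted it, then $w(P_k-x)\le s<\theta_i$, and so $v_i(P_k-x)\le f_i(s)$. ∎

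Thus an agent whose value is at least $\tau_i$ is EF1, however the items of $R$ are added to the bundles.

### 5.2 Imposing the Remaining Items

For the rest of this section we assume that each $f_i$ is *strictly* monotone on either side of its peak. To arrange this, subtract $\varepsilon|s-\theta_i|$ from $f_i(s)$, with $\varepsilon>0$ so small that all strict comparisons between subsets of $M$ are preserved. An EF1 allocation for the new valuations is EF1 for the old ones. Algorithmically, this just breaks ties in favour of the size nearer the peak.

As observed in [5], an item that is a chore for its recipient may make her bundle more attractive to someone else. It is therefore unsafe to give the next item to an arbitrary agent who envies nobody. We deal with this by letting agents also choose the smallest bundle that could be created in the future.

**Algorithm 2 (UniformEF1).**

1. Run Fill, and set $A=P$.
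2. For each $x\in R$, in nondecreasing order of size:
   - Let $L$ be a bundle of least size, and let $\mu=w(L)+w(x)$. Let $U$ be the set of agents whose bundles have size less than $\mu$.
   - The *options* are the bundles held by $U$, together with $L+x$. Each agent in $U$ points to a favourite option. A pointer to $L+x$ counts as a pointer to the holder of $L$.
   - Trade along a cycle. If nobody on it took $L+x$, add $x$ to the new bundle of one agent on the cycle.

A cycle enters the holder of $L$ at most once, so $L$ and $L+x$ are never both taken. Each iteration adds $x$ to exactly one bundle, and the enlarged bundle has size in $[\mu,\mu+\Delta]$. Bundles only grow, so the *level* $\mu$ never decreases.

**Claim 10.** *After an iteration with level $\mu$, every agent $i$ satisfies at least one of the following.*

- **(a)** $v_i(A_i)\ge\tau_i$.
- **(b)** $\theta_i\le\mu$, *and some trim of $A_i$ is worth at least $f_i(\mu)$ and at least as much as every current bundle.*

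*Proof.* We use induction. Before the first iteration, every agent satisfies (a). Consider an iteration with level $\mu$.

An agent off the cycle keeps her bundle, so (a) is preserved. Suppose she satisfied (b) at the previous level $\mu'$. Then $\theta_i\le\mu'\le\mu$, and the only new bundle has size at least $\mu$. Both its value and $f_i(\mu)$ are at most $f_i(\mu')$, so (b) is preserved.

Let $i$ be on the cycle with $\theta_i>\mu$. She did not satisfy (b) earlier, so she satisfied (a). Her unique favourite option is $L+x$. She takes it, her value rises, and (a) is preserved.

Finally, let $i$ be on the cycle with $\theta_i\le\mu$, and let $F$ be the option she takes. Since $L+x$ was an option, $v_i(F)\ge f_i(\mu)\ge f_i(s)$ for all $s\ge\mu$. Every bundle after the iteration either was an option or has size at least $\mu$. As $F$ is a trim of her new bundle, (b) holds. ∎

*Proof of Theorem 7.* Every final bundle has the form $P_k\cup X$ with $X\subseteq R$. An agent satisfying (a) is EF1 by Lemma 9, and an agent satisfying (b) is EF1 by definition. The running time is polynomial. It remains to choose $\lambda$.

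*Suppose $R=\emptyset$.* Let $\lambda$ be the size of the bundle that receives the last item, just before it does so. During Fill, the set of accepting agents shrinks and bundles grow. Hence every recipient had size at most $\lambda$, and less than her peak, just before receiving an item. This gives $w(A_i)\le\min\{\theta_i,\lambda\}+\Delta$. If $i$ accepted the last item, then $w(A_i)\ge\lambda$. If she declined it, then $w(A_i)\ge\theta_i-\Delta$ by Lemma 8. So the first alternative holds.

*Suppose $R\ne\emptyset$.* Let $\lambda$ be the last level. An agent who was ever on a cycle has $w(A_i)\le\lambda+\Delta$. Any other agent still holds $P_i$, and $w(P_i)\le\theta_i+\Delta$.

For the lower bound, every bundle has size at least $\lambda-\Delta$, by the definition of the last level. This suffices for an agent satisfying (b), since $\theta_i\le\lambda$. If $i$ satisfies (a), strict single-peakedness places $w(A_i)$ in the interval that Lemma 8 gives for the smallest item of $R$. So $w(A_i)\ge\theta_i-\Delta$ as well. The second alternative holds. ∎

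## 6 Separable Valuations with Sizes

We now add sizes to the SSP model. The items are partitioned into types $M_1,\dots,M_t$ and have common sizes $w$. Valuations are

$$
v_i(S)=\sum_{j=1}^t v_{ij}(S\cap M_j),\qquad v_{ij}=f_{ij}\circ w,
$$

where each $f_{ij}$ is single-peaked. Subtracting constants, we assume $f_{ij}(0)=0$.

The agents are *aligned* if each type $j$ satisfies two conditions.

1. The functions $f_{ij}$ have a common peak $\theta_j$.
2. Whenever $S\subseteq M_j$ and $x\in M_j\setminus S$ satisfy $w(S)<\theta_j<w(S+x)$, either every agent strictly prefers $S+x$ to $S$, or no agent does.

Aligned agents may differ arbitrarily in the intensity of their preferences. Identical agents are aligned. With unit sizes and integer peaks the second condition is vacuous, and we recover the common-peak setting of [5].

**Theorem 11.** *For any number of aligned agents and any number of types, an EF1 allocation exists. Given the types, sizes and peaks, it can be found in polynomial time.*

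For each type $j$, run Fill on $M_j$ with $n$ copies of one agent, breaking ties in a fixed way. By alignment, the outcome does not depend on which agent is copied. Call the resulting $n$ bundles the *parts* of type $j$, and let $R_j$ be the remaining items. Let $\tau_{ij}$ be the least value of a part of type $j$ to agent $i$.

For every agent $i$, every part $P$ of type $j$, and every $X\subseteq R_j$, the following hold.

- **(P1)** $P\cup X$ has a trim whose value to $i$ is at most $\tau_{ij}$. This is Lemma 9, applied to the copy of $i$ who holds the worst part.
- **(P2)** Adding an item of $R_j\setminus X$ to $P\cup X$ does not raise its value to $i$. If $X=\emptyset$, the holder of $P$ declines that item. Otherwise $w(P\cup X)>\theta_j$.

**Algorithm 3 (AlignedEF1).**

1. Start with empty bundles. For each type $j$ in turn:
   - trade along envy cycles until none remains [15];
   - order the agents so that each precedes all those she envies;
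   - in this order, let each agent add a favourite remaining part of type $j$ to her bundle.
2. For each item $x\in\bigcup_jR_j$ in turn, let every agent point to a favourite bundle. Trade along a cycle, and give $x$ to an agent on it.

*Proof of Theorem 11.* Say that $i$ *controls* a bundle $B$ if, for some type $j$ whose parts have been distributed,

$$
v_i(A_i)\ \ge\ v_i(B\setminus M_j)+\tau_{ij}. \tag{4}
$$

By (P1) and additivity across types, an agent is EF1 towards every bundle she controls.

We claim that after each type in Step 1, every agent controls every bundle. Trading along an envy cycle preserves this, because it keeps the same bundles and lowers nobody's value. Now consider the distribution of the parts of type $j$. If $i$ did not envy $k$ just before it, then (4) holds afterwards for $B=A_k$ and this $j$, because $i$'s new part is worth at least $\tau_{ij}$. This case covers the first type. If $i$ did envy $k$, then she picks before $k$, and values her own part at least as highly as $k$'s. So (4) continues to hold with the earlier type.

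During Step 2, we maintain that each agent either controls every bundle, or has a trim of her own bundle that is worth at least as much as every bundle. By (P2), adding $x$ to a bundle $B$ does not raise $v_i(B)$, or any $v_i(B\setminus M_j)$, for any agent $i$. So an agent off the cycle keeps whichever property she had. An agent on the cycle takes a favourite bundle, which is a trim of what she holds after the iteration. She therefore has the second property.

Either property implies EF1, and all steps take polynomial time. ∎

## 7 Two Sizes

With many sizes, arbitrary functions $f_i$ express arbitrary valuations. With one size, an even deal is EF1 for arbitrary $f_i$. We show that two sizes also need no assumption, as a special case of a statement about two types without separability.

**Theorem 12.** *Suppose there are two types of items, and each $v_i(S)$ is an arbitrary function of the numbers of items of the two types in $S$. Then an EF1 allocation exists, for any number of agents.*

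*Proof.* Let type $j$ have $nq_j+r_j$ items, where $0\le r_j<n$. A bundle has *shape* $\alpha\beta\in\{00,10,01,11\}$ if it contains $q_1+\alpha$ items of type 1 and $q_2+\beta$ items of type 2. We use only these shapes.

Shapes $00$ and $11$ are *opposite*, as are $10$ and $01$. Of two shapes that are not opposite, one is a trim of the other, so they cannot cause an EF1 violation. This settles the case $r_1r_2=0$, and we assume $r_1,r_2\ge1$.

An agent *rejects* a shape if, holding it, she would not be EF1 towards the opposite shape. We claim that each agent rejects at most one shape. She can reject only the strictly worse of two opposite shapes. Suppose she rejects $10$; the case of $01$ is symmetric. Since $00$ is a trim of both $10$ and $01$,

$$
v_i(10)<v_i(00)<v_i(01).
$$

Then $11$ has one trim worse than $00$ and another better than $00$, so she rejects neither $00$ nor $11$. This proves the claim. Let $F_u$ be the number of agents who reject shape $u$. Then $\sum_uF_u\le n$.

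For each integer $s$ from $s^-=\max\{0,r_1+r_2-n\}$ to $s^+=\min\{r_1,r_2\}$, the items can be partitioned into $n$ bundles with the shape counts

$$
n_{11}(s)=s,\quad n_{10}(s)=r_1-s,\quad n_{01}(s)=r_2-s,\quad n_{00}(s)=n-r_1-r_2+s .
$$

Say that $u$ is *blocked at $s$* if its opposite occurs and $n_u(s)>n-F_u$.

Join each agent to every bundle with which she would be EF1. A set of bundles that includes two different shapes is adjacent to all agents. So by Hall's theorem, if no shape is blocked at $s$, there is a perfect matching. Such a matching is an EF1 allocation.

Suppose, then, that some shape is blocked at every $s$. At $s^-$, one of $00$ and $11$ is absent, so neither is blocked. Likewise, neither $10$ nor $01$ is blocked at $s^+$. Hence, for some $s$, a shape $u\in\{10,01\}$ is blocked at $s$ and a shape $u'\in\{00,11\}$ is blocked at $s+1$. This gives

$$
n+1\ \ge\ n_u(s)+n_{u'}(s)+1\ =\ n_u(s)+n_{u'}(s+1)\ \ge\ 2n-F_u-F_{u'}+2\ \ge\ n+2,
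$$

a contradiction. ∎

## 8 Non-existence of Efficient or Balanced EF1 Allocations

One might hope to make the bundles of Theorem 1 balanced, so that their cardinalities differ by at most one. One might also hope to strengthen Theorem 7 to Pareto optimality. A single instance rules out both. It adapts the familiar example of one good and one chore (see [10]).

**Theorem 13.** *For every $c<1$, there is an instance with two items and two identical agents with a concave, sized single-peaked valuation, in which every EF1 allocation*

1. *is Pareto dominated,*
2. *has bundles whose cardinalities differ by two, and*
3. *violates both alternatives of Theorem 7, for every $\lambda$, if $\Delta$ is replaced by $c\Delta$.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $1-\varepsilon/2>c$. Let item $y$ have size $1-\varepsilon$ and item $z$ have size $1$, so $\Delta=1$. Let $f(s)=s$ on $[0,1-\varepsilon]$, and continue $f$ linearly so that $f(1)=-1$. Then

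$$
v(\{y,z\})<v(\{z\})<v(\emptyset)<v(\{y\}).
$$

If the items go to different agents, the holder of $z$ is envious, and remains so when either item is removed. So every EF1 allocation gives both items to one agent, which proves part 2. Moving $y$ to the other agent makes both strictly better off, which proves part 1.

The agents have the same peak, so either alternative of Theorem 7 assigns them the same target. Their bundles have sizes $0$ and $2-\varepsilon$. One of these is at least $1-\varepsilon/2>c\Delta$ from the target, which proves part 3. ∎

## 9 Conclusion

Single-peaked preferences over total size admit EF1 allocations for any number of agents, as long as the agents agree on the ranking of the items. If they agree on the sizes too, the allocation can follow the form of the uniform rule up to the size of one item, and this error is optimal.

The main question left open is whether a common ranking is needed. Does an EF1 allocation exist whenever $v_i=f_i\circ w_i$, with $f_i$ single-peaked and $w_i$ an arbitrary nonnegative additive function? Algorithms 1 and 2 both rely on an order of the bundles that all agents share. We also do not know whether Theorem 11 holds without alignment, or whether Theorem 1 has an analogue for single-dipped preferences.

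## References

1. H. Aziz, I. Caragiannis, A. Igarashi and T. Walsh. Fair allocation of indivisible goods and chores. *Autonomous Agents and Multi-Agent Systems* 36(1):3, 2022.
2. H. Aziz, J. Lindsay, A. Ritossa and M. Suzuki. Fair allocation of two types of chores. *AAMAS*, 2023.
3. S. Barman, A. Khan, S. Shyam and K. V. N. Sreenivas. Guaranteeing envy-freeness under generalized assignment constraints. *EC*, 2023.
4. K. Bérczi, E. R. Bérczi-Kovács, E. Boros, F. T. Gedefa, N. Kamiyama, T. Kavitha, Y. Kobayashi and K. Makino. Envy-free relaxations for goods, chores, and mixed items. *Theoretical Computer Science*, 2024.
5. U. Bhaskar, G. Kumar, Y. Pandit and Rakshitha. EF1 allocations for identical trilean and separable single-peaked valuations. arXiv:2411.19881, 2024.
6. U. Bhaskar, A. R. Sricharan and R. Vaish. On approximate envy-freeness for indivisible chores and mixed resources. *APPROX*, 2021.
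7. V. Bilò, M. Loebl and C. Vinci. Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. arXiv:2503.05695, 2025.
8. A. Biswas and S. Barman. Fair division under cardinality constraints. *IJCAI*, 2018.
9. E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119(6), 2011.
10. B. Cookson, J. de Raaij, M. Dupré la Tour and N. Shah. Balanced fair division. arXiv:2612.29275, 2026.
11. A. Dvoretzky and T. Motzkin. A problem of arrangements. *Duke Mathematical Journal* 14, 1947.
12. P. Gorantla, K. Marwaha and S. Velusamy. Fair allocation of a multiset of indivisible items. *SODA*, 2023.
13. C. Herrero and R. Martínez. Allocation problems with indivisibilities when preferences are single-peaked. Working paper WP ECON 06.29, Universidad Pablo de Olavide, 2006.
14. H. Hosseini, Vishwa Prakash HV, A. Sethia and J. Yadav. The landscape of almost equitable allocations. arXiv:2511.07395, 2025.
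15. R. J. Lipton, E. Markakis, E. Mossel and A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.
16. J. Riordan. Ballots and trees. *Journal of Combinatorial Theory* 6, 1969.
17. N. Shah and P. Verma. Fair division under Boolean valuations: beyond normalization. arXiv:2608.29497, 2026.
18. Y. Sprumont. The division problem with single-peaked preferences: a characterization of the uniform allocation rule. *Econometrica* 59(2):509–519, 1991.
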